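\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cH}{\mathcal H}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\sH}{\mathsf H}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\sO}{\mathsf O}
\newcommand{\sU}{\mathsf U}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Lim}{\mathop{\overline{\lim}}\,}

\begin{document}

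\title[MLEnKF with one fine particle]{Multilevel ensemble Kalman filtering with one fine particle: small-noise convergence to the Bayesian filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A two-level ensemble Kalman filter with a single fine-resolution particle is shown to approximate the Bayesian filter of a nonlinear, spatially extended model in the small-noise limit. The dynamics are globally Lipschitz and once differentiable on a Hilbert space, the observations are linear, and the noise is additive and Gaussian with amplitude $\sigma\to0$. The effective dimension of the model noise may be any $o(\sigma^{-2})$. For each $C^1$ Lipschitz observable and each $\varepsilon>0$, the conditional law is recovered within $\varepsilon\sigma$ in Wasserstein distance, with probability $1-\varepsilon$, using a coarse ensemble whose size and resolution do not depend on $\sigma$. This holds at fixed times from a Gaussian initial law of the same scale. Under detectability, stabilizability and dissipativity conditions it holds uniformly in time, after a logarithmic burn-in, from any square-integrable initial law. In an example covered by the fixed-time result, the extended Kalman filter and the mean-field ensemble Kalman filter both have errors much larger than $\sigma$.
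\end{abstract}

\maketitle

\section{Introduction}

The object of filtering is the conditional law $\pi_n$ of a signal $u_n$ given noisy observations up to time $n$. When the signal is a spatial field, each run of the model is expensive, and the usual tool is the ensemble Kalman filter (EnKF) \cite{BLE}. Building on \cite{HLT}, Chernov, Hoel, Law, Nobile and Tempone \cite{C16} distributed the ensemble over a hierarchy of spatial resolutions. Over a finite horizon, their multilevel EnKF (MLEnKF) approximates the large-ensemble limit of the EnKF at nearly the cost of multilevel Monte Carlo; see also \cite{C21,BIS}.

For nonlinear models this limit, the mean-field EnKF (MFEnKF), generally differs from $\pi_n$. The authors of \cite{C16} regard this bias as hard to control, and aim to bring the sampling error down to its level. They also recall that a single particle is enough to track the signal. This leads to the question studied here: can a multilevel ensemble compute $\pi_n$ itself, and how many fine particles does it need?

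We show that one fine particle suffices when the noise is small. Let the noise have amplitude $\sigma$ in each of about $N$ directions. An observable is then uncertain by order $\sigma$, while the field is uncertain by order $\delta=\sigma\sqrt N$. A nonlinearity turns the latter into a shift of order $\delta^2$ in the observable, which exceeds $\sigma$ once $N\gg\sigma^{-1}$. So small noise does not make a spatially extended problem linear. Our only restriction on $N$ is that $\delta\to0$. There are three results, all for globally Lipschitz dynamics, linear observations and additive Gaussian noise.

\begin{enumerate}
\item Suppose the dynamics are once differentiable and the coarse solvers approximate the derivative. Then one fine particle and a fixed coarse ensemble recover the conditional law of a $C^1$ Lipschitz observable to any prescribed fraction of $\sigma$, with high probability, for all small $\sigma$ (Theorem \ref{thm:main}). This holds at fixed times from a Gaussian initial law of scale $\sigma$. It holds uniformly in time after a burn-in under stability conditions on the observed system, which allow positive Lyapunov exponents.
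\item Under a squeezing condition, a 3DVAR particle driven by independent model noise tracks every Lipschitz function of the signal with error $O(\sigma)$ after a burn-in. The constant does not depend on time or on $N$ (Theorem \ref{thm:track}).
\item For a pointwise reaction equation covered by the first result, the error divided by $\sigma$ diverges for the extended Kalman filter when $N\gg\sigma^{-1}$, and for the MFEnKF when $N\gg\sigma^{-3/2}$ (Theorem \ref{thm:bias}). In the latter regime the two-level filter is more accurate than an EnKF with infinitely many fine particles.
\end{enumerate}

The reason is that the nonlinear shift concentrates around its mean, so one particle with the correct noise law reproduces it. The remaining discrepancy is asymptotically linear in the noise and can be handled on a coarse level. Over long times the particle and the signal are coupled through the data, and this dependence is controlled by mutual information.

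Earlier comparisons of the MFEnKF with $\pi_n$ concern nearly Gaussian or nearly linear models \cite{CHSV,CMSV}, or linear models at large times \cite{HPS}, in finite dimension. Small-noise optimality of linearized filters in fixed dimension was proved in \cite{Pic,PJCB}. The closest infinite-dimensional results are the Bernstein--von Mises theorems of Nickl \cite{Nic} and Konen and Nickl \cite{KN}. They treat deterministic parabolic equations on a bounded time interval with smooth priors, and do not analyse a filtering algorithm. They hold for a fixed true state and in function-space norms, so they are not implied by the present results. The accuracy of 3DVAR under squeezing is proved in \cite{Bre,SS} in the norm of the state space, where a bound with model noise must in general depend on $N$.

Several ingredients are borrowed. Coarse corrections to a fine trajectory are used in incremental 4DVAR \cite{CTH}, dual-resolution filters \cite{GX} and multifidelity filters \cite{PMSI}. Bounding the effect of data dependence by mutual information is an idea from \cite{RZ,XR}. Obtaining normality from concentration of a gradient is in the spirit of \cite{Cha}, and Stein's method is applied to Bernstein--von Mises theorems in \cite{Ros}.

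Section \ref{sec:kalman} sets up the model and the algorithm. Section \ref{sec:theory} states and proves the three results. Section \ref{sec:example} verifies the assumptions for semilinear equations, and Section \ref{sec:conclusion} discusses what remains open.

\section{Kalman filtering}\label{sec:kalman}

\subsection{General set-up}

Let $\cH$ and $\cY$ be real separable Hilbert spaces and $H:\cH\to\cY$ a bounded linear map. For $\sigma\in(0,1]$ consider
\begin{equation}\label{eq:model}
u_n=\Psi(u_{n-1})+\sigma\xi_n,\qquad y_n=Hu_n+\sigma\eta_n,\qquad n\ge1 .
\end{equation}
Here $\xi_n\sim N(0,Q_\sigma)$ with $Q_\sigma$ trace-class, $\eta_n$ is a standard white noise on $\cY$, and $u_0$ and all noise variables are independent. If $\dim\cY=\infty$, then $y_n$ is identified with its coordinates in an orthonormal basis. This is the usual idealization of $\sigma^{-2}$ measurements of unit variance. We write $\|X\|_2=(\E\|X\|^2)^{1/2}$.

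Bounded operators converge \emph{$*$-strongly} if they and their adjoints converge strongly. On bounded sets of operators, products preserve this convergence.

\begin{definition}
A map $F$ between Hilbert spaces is \emph{regular} if it is globally Lipschitz and G\^ateaux differentiable, and $u\mapsto DF(u)$ is $*$-strongly continuous. An \emph{observable} is a regular map $\varphi:\cH\to\mathbb R$, that is, a $C^1$ function with bounded gradient.
\end{definition}

Compositions of regular maps are regular. Fr\'echet differentiability is not required, since pointwise nonlinearities on $L^2$ lack it.

Let $\cH_0\subset\cH_1\subset\cdots$ be finite-dimensional subspaces with dense union, $\cP_\ell$ the orthogonal projection onto $\cH_\ell$, and $\Psi^\ell:\cH_\ell\to\cH_\ell$ the solver on level $\ell$.

\begin{assumption}\label{ass:basic}\
\begin{itemize}
\item[(i)] $\Psi$ and all $\Psi^\ell$ are regular, with a common Lipschitz constant $\Lambda$.
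\item[(ii)] If $s_\ell\to s$ in $\cH$, then $D\Psi^\ell(\cP_\ell s_\ell)\cP_\ell\to D\Psi(s)$ $*$-strongly.
\item[(iii)] $\|Q_\sigma\|\le q$ for a constant $q>0$. As $\sigma\to0$, $Q_\sigma$ converges strongly to an operator $Q$, and $\sigma^2\Tr Q_\sigma\to0$.
\end{itemize}
\end{assumption}

The limit $Q$ need not be trace-class. We treat two settings.

\begin{assumption}[Fixed time]\label{ass:fixed}
The initial state is $u_0=m_\sigma+\sigma\xi_0$. The possibly random mean $m_\sigma$ is known to the filter, is independent of the noise, and has a tight family of laws. The variable $\xi_0\sim N(0,Q_{0,\sigma})$ is independent of the other noise variables, and $Q_{0,\sigma}$ satisfies Assumption \ref{ass:basic}(iii), with its own limit.
\end{assumption}

\begin{assumption}[Long time]\label{ass:long}
The law of $u_0$ does not depend on $\sigma$, and $\|u_0\|_2<\infty$. There are $\kappa\in(0,1)$, $c_Q<\infty$, a bounded finite-rank operator $G:\cY\to\cH$ and a compact set $\cA\subset\cH$ such that
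\begin{itemize}
\item[(i)] $(I-GH)\Psi$ is $\kappa$-Lipschitz;
\item[(ii)] $\|D\Psi(u)^*p\|\le\kappa\|p\|+c_Q\|Q^{1/2}p\|$ for all $u,p\in\cH$;
\item[(iii)] $\dist(\Psi(u),\cA)\le\kappa\dist(u,\cA)$ for all $u\in\cH$.
\end{itemize}
\end{assumption}

These are detectability, stabilizability and dissipativity conditions. The first is the global squeezing property of \cite[Theorem 4.2]{SS}, with a gain of finite rank.

Let $Y_n=(y_1,\dots,y_n)$, together with $m_\sigma$ under Assumption \ref{ass:fixed}. The Bayesian filter is $\pi_n=\operatorname{Law}(u_n\mid Y_n)$.

\subsection{Some details on Gaussian measures and information}

We use four standard facts. Let $\zeta\sim N(0,C)$ take values in a Hilbert space. For an observable $F$, the Poincar\'e inequality states that
\begin{equation}\label{eq:poincare}
\Var F(\zeta)\le\|C\|\,\E\|\nabla F(\zeta)\|^2 .
\end{equation}
If $F$ is $L$-Lipschitz and $s^2\ge L^2\|C\|$, then $X=F(\zeta)-\E F(\zeta)$ satisfies $\E e^{tX}\le e^{t^2s^2/2}$, and hence
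\begin{equation}\label{eq:conc}
\E\exp\big(X^2/(4s^2)\big)\le\sqrt2 .
\end{equation}
Let $I(X;Y)$ denote mutual information, and let $X'$ be a copy of $X$ independent of $Y$. For measurable $g\ge0$, the variational formula for relative entropy gives
\begin{equation}\label{eq:DV}
\E g(X,Y)\le I(X;Y)+\log\E e^{g(X',Y)} .
\end{equation}
For these three facts see \cite{Bog,BLM}.

Finally, let $V>0$ and let $\psi:\mathbb R\to\mathbb R$ be $1$-Lipschitz. By \cite[Lemma 2.4]{CGS} and scaling, the bounded solution of Stein's equation is $C^1$ and satisfies
\begin{equation}\label{eq:stein}
Vf'(t)-tf(t)=\psi(t)-\int\psi\,dN(0,V),\qquad |f|\le2,\quad |f'|\le V^{-1/2}.
\end{equation}
The Wasserstein distance of order one on $\mathbb R$ is denoted by $W_1$.

\subsection{Multilevel EnKF with one fine particle}

Below, $\xi'_k,\xi^i_k$ are independent copies of $\xi_k$, and $\eta^i_k$ are independent copies of $\eta_k$, all generated by the algorithm. The fine particle is
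\begin{equation}\label{eq:fine}
\begin{split}
\theta_n&=\xi_n'+\sigma^{-1}G\big(y_n-H(\Psi(v_{n-1})+\sigma\xi_n')\big),\\
v_n&=\Psi(v_{n-1})+\sigma\theta_n .
\end{split}
\end{equation}
This is 3DVAR with gain $G$ and a randomly perturbed forecast. Under Assumption \ref{ass:long} it starts from $v_0=0$. Under Assumption \ref{ass:fixed} we take $G=0$, $\theta_0=\xi'_0$ and $v_0=m_\sigma+\sigma\theta_0$.

Fix a level $\ell$, an ensemble size $M\ge2$ and a window length $T$. Under Assumption \ref{ass:fixed} take $T=n$. The output at time $n$ uses coarse increments $\hat w^i_k\in\cH_\ell$, $1\le i\le M$, computed for $k=n-T,\dots,n$ by
\begin{equation}\label{eq:coarse}
\begin{split}
w_k^i&=\Psi^\ell(\cP_\ell v_{k-1}+\hat w^i_{k-1})-\Psi^\ell(\cP_\ell v_{k-1})+\sigma\cP_\ell(\xi^i_k-\theta_k),\\
K_k&=C_kH^*(HC_kH^*+\sigma^2I)^{-1},\\
\hat w^i_k&=w^i_k+K_k\big(y_k+\sigma\eta^i_k-H(v_k+w^i_k)\big).
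\end{split}
\end{equation}
Here $C_k$ is the sample covariance of $w^1_k,\dots,w^M_k$. The difference of the two $\Psi^\ell$ terms is set to zero for $k=n-T$, and the update is skipped for $k=0$. The output is the probability measure
\begin{equation}\label{eq:output}
\mu_n^{\rm ML}=\frac1M\sum_{i=1}^M\delta_{v_n+\hat w^i_n}.
\end{equation}
Thus the multilevel difference is applied to the particles themselves, and the Kalman gain is estimated on the coarse level only. The algorithm reads a fixed finite number of linear functionals of each $y_k$ and uses no derivative of the model.

\subsection{Nonlinear Kalman filtering}

Two standard filters will serve for comparison. The MFEnKF law $\mu_n^{\rm MF}$ is the law, for fixed data, of
\[
v+CH^*(HCH^*+\sigma^2I)^{-1}(y_n+\sigma\eta'-Hv).
\]
Here $v=\Psi(\hat v)+\sigma\xi'$ with $\hat v\sim\mu^{\rm MF}_{n-1}$, the operator $C$ is the covariance of $v$, and $\xi',\eta'$ are fresh noise variables. This is the target of the MLEnKF in \cite{C16}. The extended Kalman filter $\mu_n^{\rm EK}$ applies the same update to the Gaussian forecast obtained by linearizing $\Psi$ at the mean of $\mu^{\rm EK}_{n-1}$. Both start from $\pi_0$.

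\section{Theoretical Results}\label{sec:theory}

Probabilities refer to the joint law of the signal, the data and the noise of the algorithm. Under Assumption \ref{ass:long} put $\lambda=(1+\kappa)/2$ and $n_\sigma=\lceil\log\sigma/\log\lambda\rceil$, so that $\lambda^{n_\sigma}\le\sigma$.

\begin{theorem}[Bayesian accuracy vs.\ cost]\label{thm:main}
Suppose Assumption \ref{ass:basic} holds. Let $\varphi$ be an observable, let $\varepsilon>0$, and consider the bound
\begin{equation}\label{eq:main}
\bbP\Big(W_1\big(\mu_n^{\rm ML}\circ\varphi^{-1},\,\pi_n\circ\varphi^{-1}\big)>\varepsilon\sigma\Big)\le\varepsilon .
\end{equation}
\begin{itemize}
\item[(a)] Under Assumption \ref{ass:fixed}, for every $n\ge1$ there are $\ell$, $M$ and $\sigma_0>0$ such that \eqref{eq:main} holds for all $\sigma\le\sigma_0$.
\item[(b)] Under Assumption \ref{ass:long}, there are $T$, $\ell$, $M$ and $\sigma_0>0$ such that \eqref{eq:main} holds for all $\sigma\le\sigma_0$ and all $n>n_\sigma+T$.
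\end{itemize}
The algorithm evaluates $\Psi$ once per time step. Each output takes a further $T(M+1)$ evaluations of $\Psi^\ell$, a cost independent of $\sigma$.
\end{theorem}

In particular, $|\mu^{\rm ML}_n(\varphi)-\pi_n(\varphi)|\le\varepsilon\sigma$ with probability at least $1-\varepsilon$. Remark \ref{rem:scale} compares $\sigma$ with the posterior spread, and Remark \ref{rem:solver} treats an inexact fine solver.

The first step is a nonasymptotic bound for the fine particle alone. Let $\Pi$ be the orthogonal projection of $\cY$ onto $(\ker G)^\perp$, let $r$ be its rank, and let $\cG_n$ be the $\sigma$-algebra generated by $\Pi y_1,\dots,\Pi y_n$.

\begin{theorem}[Dimension-free tracking]\label{thm:track}
Suppose that $\Psi$ is $\Lambda$-Lipschitz, $\|Q_\sigma\|\le q$, $\|u_0\|_2<\infty$, and Assumption \ref{ass:long}(i) holds. Let $v_n$ solve \eqref{eq:fine} with $v_0=0$. Then for all $\sigma$, all $n\ge0$ and every $1$-Lipschitz $F:\cH\to\mathbb R$,
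\begin{equation}\label{eq:track}
\|F(u_n)-F(v_n)\|_2\le C\big(\sigma+\lambda^n\|u_0\|_2\big).
\end{equation}
The function $F$ may be random if it is $\cG_n$-measurable. The constant $C$ depends only on $\kappa,\Lambda,q,\|H\|,\|G\|$ and $r$.
\end{theorem}

The perturbation $\xi'$ is needed here. Without it, the choice $\Psi=0$, $G=0$, $F=\|\cdot\|$ gives the error $\sigma(\Tr Q_\sigma)^{1/2}$.

\begin{proof}
We may assume $F(0)=0$. Define $\cG_n$-measurable random maps $\Phi_n:\cH^n\to\cH$ by $\Phi_0=0$ and
\[
\Phi_n(\zeta)=(I-GH)\big(\Psi(\Phi_{n-1}(\zeta))+\sigma\zeta_n\big)+Gy_n .
\]
Then $v_n=\Phi_n(\xi')$, and $\Phi_n$ is $C\sigma\kappa^k$-Lipschitz in $\zeta_{n-k}$. The signal satisfies the same recursion with $\zeta=\xi$ and the additional term $-\sigma G\eta_n$. Hence
\begin{equation}\label{eq:shadow}
\|u_n-\Phi_n(\xi)\|_2\le C\sigma+\kappa^n\|u_0\|_2 .
\end{equation}
The difficulty is that $\xi$, unlike $\xi'$, is not independent of $\Phi_n$. Put
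\[
e_n=\sigma^{-1}\sup_F\big\|F(u_n)-\E[F(v_n)\mid\cG_n]\big\|_2,\qquad I_j=I(u_j;\Pi y_j\mid\cG_{j-1}),
\]
where the supremum is over $\cG_n$-measurable $1$-Lipschitz $F$ with $F(0)=0$. We bound each sequence in terms of the other.

\emph{The error bounds the information.} For a unit vector $\alpha\in\cY$, predict $\ip{\alpha}{Hu_j}$ by $\E[\ip{\alpha}{H\Psi(v_{j-1})}\mid\cG_{j-1}]$. This gives
\[
\E\Var\big(\ip{\alpha}{Hu_j}\mid\cG_{j-1}\big)\le\sigma^2\|H\|^2(q+\Lambda^2e_{j-1}^2).
\]
The number $I_j$ is the conditional differential entropy of $\Pi y_j$ given $\cG_{j-1}$, minus the entropy of $\sigma\Pi\eta_j$. Entropy is subadditive over the $r$ coordinates, and Gaussians maximize it at given variance. With Jensen's inequality and $\log(1+t)\le\sqrt t$ we obtain
\begin{equation}\label{eq:info}
I_j\le\frac r2\log\big(1+\|H\|^2(q+\Lambda^2e_{j-1}^2)\big)\le C(1+e_{j-1}).
\end{equation}

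\emph{The information bounds the error.} For $0\le k<n$ let $\Xi_k=(\xi_{n-k},\dots,\xi_n)$. The chain rule gives
\begin{equation}\label{eq:chain}
I(\Xi_k;\cG_n)=\sum_{j=1}^nI(\Xi_k;\Pi y_j\mid\cG_{j-1})\le\sum_{j=n-k}^nI_j .
\end{equation}
Indeed, the terms with $j<n-k$ vanish by independence. The others are at most $I_j$, because $\Pi y_j$ is independent of $\Xi_k$ given $u_j$ and $\cG_{j-1}$.

For $-1\le k<n$, let $F_k$ be $F\circ\Phi_n$ with each of $\zeta_1,\dots,\zeta_{n-k-1}$ integrated against $N(0,Q_\sigma)$, the data being held fixed. Put $D_k=F_k-F_{k-1}$. Then
\begin{equation}\label{eq:doob}
F(\Phi_n(\zeta))-\E[F(v_n)\mid\cG_n]=\sum_{k=0}^{n-1}D_k(\zeta_{n-k},\dots,\zeta_n).
\end{equation}
As a function of $\zeta_{n-k}$, the term $D_k$ is centred and $C\sigma\kappa^k$-Lipschitz. So \eqref{eq:conc} holds for $D_k$, with $s=C\sigma\kappa^k$, when its arguments are Gaussian and independent of the data. Apply \eqref{eq:DV} with $g=D_k^2/(4s^2)$ and use \eqref{eq:chain}:
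\[
\|D_k(\Xi_k)\|_2\le C\sigma\kappa^k\Big(1+\sum_{j=n-k}^n\sqrt{I_j}\Big).
\]

\emph{Closing the estimate.} Put $E_0=\|u_0\|_2/\sigma$. Sum the last bound over $k$, exchange the sums, and use \eqref{eq:shadow} and \eqref{eq:info}:
\[
e_n\le C+\kappa^nE_0+C\sum_{j=1}^n\kappa^{n-j}\sqrt{1+e_{j-1}} .
\]
There is a constant $C'$ with $C\sqrt{1+t}\le C'+(\lambda-\kappa)t$ for all $t\ge0$. Therefore $s_n=\sum_{j=0}^n\kappa^{n-j}e_j$ satisfies
\[
s_0\le E_0,\qquad s_n=e_n+\kappa s_{n-1}\le C+\kappa^nE_0+\lambda s_{n-1}.
\]
It follows that $e_n\le s_n\le C(1+\lambda^nE_0)$. Finally, \eqref{eq:doob} at $\zeta=\xi'$ and \eqref{eq:conc} give $\|F(v_n)-\E[F(v_n)\mid\cG_n]\|_2\le C\sigma$.
\end{proof}

The rest of the proof of Theorem \ref{thm:main} takes place in the window and treats (a) and (b) together. Unless stated otherwise, $T$ and $\ell$ are fixed, and all bounds and limits as $\sigma\to0$ are uniform over the admissible $n$. We write $\Lim$ for $\limsup_{\sigma\to0}\sup_n$. Constants $C_T$ may depend on $T$ but not on $\ell$, $M$, $\sigma$ or $n$.

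Relabel the times $n-T,\dots,n$ as $0,\dots,T$, and let $u,v,y,\xi,\xi',\eta,\theta$ denote the vectors of window variables. In case (a), put $x=x'=m_\sigma$ and let $\cF$ be generated by $m_\sigma$. In case (b), let $x$ and $x'$ be the images under $\Psi$ of the signal and the fine particle just before the window, and let $\cF$ be generated by all variables before the window. In both cases $\xi,\xi',\eta$ are independent of $\cF$.

Define a regular map $U$ on $\cH^{T+1}$ by
\[
U_0(z)=z_0,\qquad U_j(z)=\Psi(U_{j-1}(z))+z_j .
\]
Identifying $s\in\cH$ with $(s,0,\dots,0)$, we have
\[
u=U(x+\sigma\xi),\qquad v=U(x'+\sigma\theta),\qquad y=\sH u+\sigma\eta,
\]
where $\sH=\operatorname{diag}(H,\dots,H)$. In case (a) the first block of $\sH$ is zero, and $y_0$ is pure noise that is never used. Let $\sQ_\sigma$ be the covariance of $\xi$ and $\sQ$ its strong limit.

\begin{lemma}[Start of the window]\label{lem:window}
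There is an $\cF$-measurable $\bar x\in\cH$, which is a function of $Y_n$, such that the following hold.
\begin{itemize}
\item[(i)] The laws of $\bar x$ form a tight family, and $\|x-\bar x\|_2+\|x'-\bar x\|_2\to0$.
\item[(ii)] $\|F(x)-F(x')\|_2\le C_*\sigma$ for every $1$-Lipschitz $F$ depending measurably on $\bar x$. The constant $C_*$ is independent of $T$, and is zero in case (a).
\item[(iii)] $\|\theta-\xi'\|_2\le C_T$, and $\|\ip{g}{u_j-v_j}\|_2\le C_T\sigma\|g\|$ for deterministic $g\in\cH$ and $0\le j\le T$.
\end{itemize}
\end{lemma}

\begin{proof}
In case (a) take $\bar x=m_\sigma$. Then $\theta=\xi'$, and $u_j,v_j$ are independent and identically distributed given $\cF$. So (iii) follows from \eqref{eq:poincare}, and (i) and (ii) are immediate.

In case (b), let $k=n-T-1\ge n_\sigma$ and $\tilde x=\Psi(\Phi_k(0))$. By \eqref{eq:shadow}, the Lipschitz bounds for $\Phi_k$, and Assumption \ref{ass:long}(iii),
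\[
\|x-\tilde x\|_2+\|x'-\tilde x\|_2+\|\dist(x,\cA)\|_2\le C\sigma\big(1+(\Tr Q_\sigma)^{1/2}\big)\to0 .
\]
Let $\bar x$ be the first point of a fixed dense sequence in $\cA$ with $\|\bar x-\tilde x\|<\dist(\tilde x,\cA)+\sigma$. It is $\cG_k$-measurable and satisfies (i). Theorem \ref{thm:track} applied to $F\circ\Psi$ gives (ii), and applied to linear functions it gives the second part of (iii). In the original time labels,
\[
\theta_j-\xi_j'=\sigma^{-1}GH\big(\Psi(u_{j-1})-\Psi(v_{j-1})\big)+GH(\xi_j-\xi_j')+G\eta_j .
\]
This vector lies in the $r$-dimensional range of $G$. By Theorem \ref{thm:track}, each of its coordinates is bounded in $L^2$.
\end{proof}

Since $\|\sigma\xi\|_2\to0$, the vectors $x+\sigma\xi$, $x'+\sigma\xi'$ and $x'+\sigma\theta$ all differ from $\bar x$ by $o(1)$ in $L^2$. We will combine this with the following consequence of compactness. If $f(s,z)$ is jointly continuous and $\mathcal K\subset\cH$ is compact, then
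\begin{equation}\label{eq:cont}
\lim_{\rho\to0}\ \sup_{s\in\mathcal K,\ \|z-s\|\le\rho}\|f(s,z)-f(s,s)\|=0 .
\end{equation}
By tightness, $f(\bar x,z)-f(\bar x,\bar x)\to0$ in probability whenever $z-\bar x\to0$ in probability. The convergence is in $L^2$ if $f$ is bounded.

Next we introduce the weights of the linearized problem. Put
\[
\sU=DU(\bar x),\qquad \sO=\sH\sU,\qquad g=\nabla\varphi(U_T(\bar x)),\qquad b=\sU^*(0,\dots,0,g),
\]
and define
\begin{equation}\label{eq:weights}
a=(I+\sO\sQ\sO^*)^{-1}\sO\sQ b,\qquad p=b-\sO^*a,\qquad V=\|\sQ^{1/2}p\|^2+\|a\|^2 .
\end{equation}
The vector $a$ minimizes $\|\sQ^{1/2}(b-\sO^*\alpha)\|^2+\|\alpha\|^2$ over $\alpha\in\cY^{T+1}$, and
\begin{equation}\label{eq:identities}
a=\sO\sQ p,\qquad V=\ip{b}{\sQ p}.
\end{equation}
The coarse counterpart of $\sU$ is given by
\[
(\sU_\ell z)_0=\cP_\ell z_0,\qquad (\sU_\ell z)_j=A^\ell_j(\sU_\ell z)_{j-1}+\cP_\ell z_j,\qquad A^\ell_j=D\Psi^\ell(\cP_\ell U_{j-1}(\bar x)).
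\]
Define $\sO_\ell,b^\ell,a^\ell,p^\ell,V^\ell$ as above with $\sU_\ell$ in place of $\sU$, and put $\tilde p^\ell=b-\sO^*a^\ell$.

All these vectors and numbers are continuous in $\bar x$ and bounded by $C_T$. By Assumption \ref{ass:basic}(ii), $\sU_\ell\to\sU$ $*$-strongly along any convergent sequence of base points. The inverses in \eqref{eq:weights} have norm at most one, so they converge strongly too. Hence $(a^\ell,p^\ell,\tilde p^\ell,V^\ell)\to(a,p,p,V)$ uniformly for $\bar x$ in compact sets. By tightness,
\begin{equation}\label{eq:omega}
\omega_\ell:=\sup_{\sigma,n}\Big(\|a^\ell-a\|_2+\|p^\ell-p\|_2+\|\tilde p^\ell-p\|_2+\big\|\sqrt{V^\ell}-\sqrt V\big\|_2\Big)\to0
\end{equation}
as $\ell\to\infty$. Finally, define
\begin{equation}\label{eq:mhat}
\iota=\sigma^{-1}(y-\sH v),\qquad \hat m=\varphi(v_T)+\sigma\big(\ip{a^\ell}{\iota}-\ip{p^\ell}{\theta}\big).
\end{equation}
We will compare both measures in \eqref{eq:main} with a normal law centred at $\hat m$.

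\begin{lemma}[Coarse ensemble error]\label{lem:coarse}
For every $\varepsilon>0$,
\[
\lim_{M\to\infty}\Lim\bbP\Big(W_1\big(\mu^{\rm ML}_n\circ\varphi^{-1},N(\hat m,\sigma^2V^\ell)\big)>\varepsilon\sigma\Big)=0 .
\]
\end{lemma}

\begin{proof}
Put $z^i_j=w^i_j/\sigma$ and $\hat z^i_j=\hat w^i_j/\sigma$. Let $\Pi_\ell$ be the orthogonal projection onto the finite-dimensional space $H\cH_\ell$. The gain $K_j$ is a continuous function, independent of $\sigma$, of the sample covariance of the $z^i_j$, and $K_j=K_j\Pi_\ell$. With the same conventions at the first step, \eqref{eq:coarse} becomes
\begin{align*}
z^i_j&=\int_0^1D\Psi^\ell(\cP_\ell v_{j-1}+t\sigma\hat z^i_{j-1})\,dt\;\hat z^i_{j-1}+\cP_\ell\xi^i_j-\cP_\ell\theta_j,\\
\hat z^i_j&=z^i_j+K_j(\Pi_\ell\iota_j+\Pi_\ell\eta^i_j-Hz^i_j).
\end{align*}
The inputs $\cP_\ell\theta_j$ and $\Pi_\ell\iota_j$ are finite-dimensional, and are bounded in $L^2$ by Lemma \ref{lem:window}(iii). Write the noise $(\cP_\ell\xi^i_j,\Pi_\ell\eta^i_j)_j$ of member $i$ as $\Sigma_\sigma^{1/2}\gamma^i$, with independent standard normal vectors $\gamma^i$ of fixed dimension. The matrix $\Sigma_\sigma$ has a limit $\Sigma$ as $\sigma\to0$.

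Fix $M$. By induction on $j$ and \eqref{eq:cont}, the $\hat z^i_j$ are bounded in probability. By the same induction they differ by $o(1)$ in probability from the members of a linear EnKF, in which the integral is replaced by $A^\ell_j$ and $\Sigma_\sigma$ by $\Sigma$. Another use of \eqref{eq:cont} gives
\[
\sigma^{-1}\big(\varphi(v_T+\hat w^i_T)-\varphi(v_T)\big)-\ip{g}{\hat z^i_T}\to0\quad\text{in probability}.
\]

The final members of the linear EnKF have the form $\alpha+B\gamma^i$. By induction, $(\alpha,B)$ is a continuous function of the matrices $A^\ell_j$, the inputs, and the sample covariance of the $\gamma^i$. This function does not depend on $M$, the matrices are bounded, and the inputs are tight. As $M\to\infty$, the sample covariance tends to the identity and the empirical law of the $\gamma^i$ tends to the standard normal law in Wasserstein distance. So the ensemble approaches the mean-field linear EnKF in probability, uniformly in $\sigma$ and $n$.

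That mean-field filter is the Kalman filter for the state $\sU_\ell(\zeta-\theta)$ and the data $\iota=\sO_\ell(\zeta-\theta)+\text{white noise}$. Here $\theta$ is a known input and $\zeta$ is centred Gaussian with covariance $\sQ$; only the components $\cP_\ell\zeta_j$ enter. Gaussian conditioning shows that $\ip{b^\ell}{\zeta-\theta}$ has conditional variance $V^\ell$ and conditional mean
\[
-\ip{b^\ell}{\theta}+\ip{a^\ell}{\iota+\sO_\ell\theta}=\ip{a^\ell}{\iota}-\ip{p^\ell}{\theta}.\qedhere
\]
\end{proof}

The next lemma identifies the error of $\hat m$. Put
\[
Z=\sigma^{-1}\big(\varphi(u_T)-\hat m\big),\qquad S=\ip{p}{\xi}-\ip{a}{\eta}.
\]
A Taylor expansion in the noise would not suffice, because its remainder can be much larger than $\sigma$. The Poincar\'e inequality shows that the remainder is close to its mean, and the means for the signal and the fine particle nearly cancel.

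\begin{lemma}[Cancellation of the nonlinear shift]\label{lem:linear}
With $p_0$ the first component of $p$,
\[
\Lim\E|Z-S|\le C_*\sup_{\bar x\in\cH}\|p_0\|+C_T\,\omega_\ell .
\]
\end{lemma}

\begin{proof}
Let $R(z)=\varphi(U_T(z))-\ip{a^\ell}{\sH U(z)}$. Its gradient is bounded by $C_T$, is jointly continuous in $(\bar x,z)$, and equals $\tilde p^\ell$ at $z=\bar x$. By \eqref{eq:mhat},
\[
Z=\sigma^{-1}\big(R(x+\sigma\xi)-R(x'+\sigma\theta)\big)-\ip{a^\ell}{\eta}+\ip{p^\ell}{\theta}.
\]
For $s\in\cH$ put $\bar R(s)=\int R(s+\sigma\zeta)\,N(0,\sQ_\sigma)(d\zeta)$. Apply \eqref{eq:poincare} conditionally on $\cF$, and then \eqref{eq:cont}:
\[
\big\|\sigma^{-1}\big(R(x+\sigma\xi)-\bar R(x)\big)-\ip{\tilde p^\ell}{\xi}\big\|_2\le\sqrt q\,\big\|\nabla R(x+\sigma\xi)-\nabla R(\bar x)\big\|_2\to0 .
\]
The same holds with $x',\xi'$ in place of $x,\xi$. The mean value formula, Lemma \ref{lem:window}(iii) and the Cauchy--Schwarz inequality give
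\[
\E\big|\sigma^{-1}\big(R(x'+\sigma\theta)-R(x'+\sigma\xi')\big)-\ip{\tilde p^\ell}{\theta-\xi'}\big|\to0 .
\]
Hence, up to a term that tends to zero in $L^1$,
\[
Z-S=\ip{\tilde p^\ell-p}{\xi}-\ip{a^\ell-a}{\eta}+\ip{p^\ell-\tilde p^\ell}{\theta}+\sigma^{-1}\big(\bar R(x)-\bar R(x')\big).
\]
The weights are $\cF$-measurable. Writing $\theta=\xi'+(\theta-\xi')$, we see that the first three terms have $L^1$ norm at most $C_T\omega_\ell$.

For the last term, let $L_\rho$ be the Lipschitz constant of $\bar R$ on the closed ball of radius $\rho$ about $\bar x$. Let $\bar R_\rho$ be $\bar R$ composed with the nearest-point projection onto that ball. Then $\bar R_\rho$ is $L_\rho$-Lipschitz on $\cH$. Lemma \ref{lem:window}(ii), applied to $\bar R_\rho/L_\rho$ (taken to be zero if $L_\rho=0$), and Cauchy--Schwarz give
\[
\sigma^{-1}\E|\bar R_\rho(x)-\bar R_\rho(x')|\le C_*\|L_\rho\|_2 .
\]
The function $\bar R-\bar R_\rho$ is $C_T$-Lipschitz and vanishes on the ball. The same two inequalities bound its contribution by
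\[
C_T\,\bbP\big(\max(\|x-\bar x\|,\|x'-\bar x\|)>\rho\big)^{1/2},
\]
which tends to zero with $\sigma$. Finally, \eqref{eq:cont} and $\sigma^2\Tr\sQ_\sigma\to0$ give
\[
\lim_{\rho\to0}\Lim\|L_\rho\|_2\le\sup_{\sigma,n}\|\tilde p_0^\ell\|_2\le\sup_{\bar x}\|p_0\|+\omega_\ell .\qedhere
\]
\end{proof}

The weight $p_0$ measures the influence of the state before the window. The following bound is an instance of Datko's argument \cite{Dat}.

\begin{lemma}[Forgetting]\label{lem:forget}
In case (b) there are $C<\infty$ and $\vartheta<1$, independent of $T$ and $\bar x$, such that $\|p_0\|\le C\vartheta^T$.
\end{lemma}

\begin{proof}
Let $A_j=D\Psi(U_{j-1}(\bar x))$. For any $\alpha\in\cY^{T+1}$, the components $p_j$ of $b-\sO^*\alpha$ satisfy the backward recursion
\[
g_T=g,\qquad p_j=g_j-H^*\alpha_j,\qquad g_{j-1}=A_j^*p_j .
\]
The choice $\alpha=a$ minimizes $\sum_j(\|Q^{1/2}p_j\|^2+\|\alpha_j\|^2)$. Fix $k$, and compare $a$ with the choice that agrees with it for $j>k$ and has $\alpha_j=G^*g_j$ for $j\le k$. For that choice, Assumption \ref{ass:long}(i) gives $\|g_{j-1}\|\le\kappa\|g_j\|$ for $1\le j\le k$. So the optimal sequence satisfies
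\begin{equation}\label{eq:tail}
\sum_{j\le k}\big(\|Q^{1/2}p_j\|^2+\|a_j\|^2\big)\le C\|g_k\|^2,\qquad0\le k\le T .
\end{equation}
By Assumption \ref{ass:long}(ii), it also satisfies
\[
\|g_{j-1}\|\le\kappa\|g_j\|+C\big(\|a_j\|+\|Q^{1/2}p_j\|\big).
\]
Young's convolution inequality and \eqref{eq:tail} show that $s_k=\sum_{j\le k}\|g_j\|^2$ obeys $s_k\le C_1\|g_k\|^2$, with some $C_1>1$. Thus $s_{k-1}\le(1-1/C_1)s_k$, and
\[
\|g_0\|^2\le C_1(1-1/C_1)^T\|g\|^2 .
\]
The case $k=0$ of \eqref{eq:tail} gives $\|p_0\|\le C\|g_0\|$, and $\|g\|$ is at most the Lipschitz constant of $\varphi$.
\end{proof}

It remains to pass from the error of $\hat m$ to the conditional law given all the data. Let $\cD$ be generated by $Y_n$ and all the variables $\xi'_k$. Then $\hat m$ and $V$ are $\cD$-measurable, and the law of $u_T$ given $\cD$ is $\pi_n$. Let $\nu$ be the law of $Z$ given $\cD$.

\begin{lemma}[Normal approximation of the Bayesian filter]\label{lem:stein}
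\[
\Lim\E\,W_1\big(\nu,N(0,V)\big)\le2\,\Lim\E|Z-S| .
\]
\end{lemma}

\begin{proof}
We first integrate by parts in a direction that leaves the data unchanged. Put $z=x+\sigma\xi$ and $h=\sQ_\sigma p$, and for real $t$ let
\begin{align*}
\Delta_t&=\sigma^{-1}\sH\big(U(z+t\sigma h)-U(z)\big),\\
L_t&=\exp\Big(-t\ip{p}{\xi}-\tfrac{t^2}2\ip{p}{h}+\ip{\Delta_t}{\eta}-\tfrac12\|\Delta_t\|^2\Big).
\end{align*}
Condition on $\cF$ and $\xi'$. Apply the Cameron--Martin formula to $\eta$ given $\xi$, and then to $\xi$. It shows that $(\xi+th,\eta-\Delta_t)$ has under $L_t\,d\bbP$ the law that $(\xi,\eta)$ has under $\bbP$. This substitution does not change $y$, so it does not change any $\cD$-measurable variable.

Let $f$ be a $\cD$-measurable random $C^1$ function, with $f$ and $f'$ bounded by a constant. We conclude that
\[
\E[f(Z_t)L_t]=\E f(Z),\qquad Z_t=\sigma^{-1}\big(\varphi(U_T(z+t\sigma h))-\hat m\big).
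\]
We have $|Z_t-Z|+\|\Delta_t\|\le C_T|t|$. Hence $\E(L_t-1)^2\le e^{C_Tt^2}-1$, and $(L_t-1)/t$ is uniformly integrable as $t\to0$. Differentiation at $t=0$ is therefore justified, and gives
\begin{equation}\label{eq:ibp}
\E[f'(Z)\tilde V]=\E[f(Z)\tilde S],
\end{equation}
where
\[
\tilde V=\ip{\nabla(\varphi\circ U_T)(z)}{h},\qquad \tilde S=\ip{p}{\xi}-\ip{\sH DU(z)h}{\eta}.
\]
The laws of $p$ are tight, and $\sQ_\sigma\to\sQ$ uniformly on compact sets, so $\|h-\sQ p\|_2\to0$. Then \eqref{eq:cont} and \eqref{eq:identities} show that $\|\tilde V-V\|_2+\|\tilde S-S\|_2\to0$.

Fix $\tau>0$ and write $W=W_1(\nu,N(0,V))$. Let $\psi(t)$ be the integral from $0$ to $t$ of the sign of the distribution function of $N(0,V)$ minus that of $\nu$. Then $\psi$ is $\cD$-measurable and $1$-Lipschitz, and
\[
W=\int\psi\,d\nu-\int\psi\,dN(0,V).
\]
On the event $E=\{V>\tau^2\}$ let $f$ solve \eqref{eq:stein}, and put $f=0$ elsewhere. By \eqref{eq:ibp},
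\[
\E[1_EW]=\E[Vf'(Z)-Zf(Z)]\le\tau^{-1}\E|V-\tilde V|+2\,\E[1_E|Z-\tilde S|].
\]
On $E^c$ we have $W\le\E[|Z|\mid\cD]+\tau$. This event belongs to both $\cD$ and $\cF$, and $\E[S^2\mid\cF]-V\to0$ in $L^1$. Therefore
\[
\E[1_{E^c}W]\le\E[1_{E^c}|Z-S|]+2\tau+o(1).
\]
Add the two bounds, let $\sigma\to0$, and then let $\tau\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By the triangle inequality,
\begin{multline*}
\sigma^{-1}W_1(\mu_n^{\rm ML}\circ\varphi^{-1},\pi_n\circ\varphi^{-1})\le\sigma^{-1}W_1\big(\mu_n^{\rm ML}\circ\varphi^{-1},N(\hat m,\sigma^2V^\ell)\big)\\
+\big|\sqrt{V^\ell}-\sqrt V\big|+W_1(\nu,N(0,V)).
\end{multline*}
Let $X$ be the sum of the last two terms. By \eqref{eq:omega} and Lemmas \ref{lem:linear} and \ref{lem:stein},
\[
\Lim\E X\le2C_*\sup_{\bar x}\|p_0\|+C_T\omega_\ell .
\]
In case (a), $C_*=0$. In case (b), use Lemma \ref{lem:forget} to choose $T$ so that the first term is below $\varepsilon^2/8$. Next choose $\ell$ so that $C_T\omega_\ell<\varepsilon^2/8$. Markov's inequality gives $\bbP(X>\varepsilon/2)\le\varepsilon/2$ for all small $\sigma$ and all admissible $n$. Finally, Lemma \ref{lem:coarse} provides an $M$ for which the remaining term exceeds $\varepsilon/2$ with probability at most $\varepsilon/2$, again for all small $\sigma$ and all admissible $n$. The cost is read off from \eqref{eq:fine} and \eqref{eq:coarse}.
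\end{proof}

\begin{remark}[Posterior spread]\label{rem:scale}
The proof also gives a Bernstein--von Mises theorem: \eqref{eq:main} holds with $\mu_n^{\rm ML}\circ\varphi^{-1}$ replaced by $N(\hat m,\sigma^2V)$. If $Q\ge q_0I$ with $q_0>0$, then $g=p_T+H^*a_T$ implies
\[
V\ge\|g\|^2/(q_0^{-1}+\|H\|^2).
\]
In that case the posterior spread is of order $\sigma$ wherever $\nabla\varphi$ stays away from zero.
\end{remark}

\begin{remark}[Inexact fine solver]\label{rem:solver}
Suppose that each step of \eqref{eq:fine}, including the initialization, computes $v_n$ and $\sigma\theta_n$ with a local error that is $o(\sigma)$ in $L^2$, uniformly in $n$. The accumulated error is then $o(\sigma)$, by the Lipschitz bound in case (a) and by Assumption \ref{ass:long}(i) in case (b). The inputs in Lemma \ref{lem:coarse} change by $o(1)$, so that lemma and Theorem \ref{thm:main} remain valid. Under the rate assumptions of \cite{C16}, this calls for one solve per step at a mesh width $h_L$ with $h_L^{\beta/2}=o(\sigma)$.
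\end{remark}

The section ends with a comparison to the two standard filters. Take $\cH=\cY=L^2(0,1)$, $H=I$ and $Q_\sigma=0$. Let $\Psi$ be the time-one map of $\partial_tu=1-\cos u$, and let $\Psi^\ell=\cP_\ell\Psi$. Take $m_\sigma=0$, and let $Q_{0,\sigma}$ be the orthogonal projection onto functions that are constant on $N=N_\sigma$ equal cells. Suppose that $N\to\infty$ and $\delta=\sigma\sqrt N\to0$, and let
\[
\varphi(u)=\int_0^1\sin u(s)\,ds .
\]
Assumptions \ref{ass:basic} and \ref{ass:fixed} hold; regularity is checked in Section \ref{sec:example}. So Theorem \ref{thm:main}(a) applies, with $V=1/2$ at $n=1$.

\begin{theorem}[Bias of the standard filters]\label{thm:bias}
In this model, as $\sigma\to0$,
\begin{align*}
\big\|\mu_1^{\rm EK}(\varphi)-\pi_1(\varphi)+\tfrac14\delta^2\big\|_2&=O(\delta^3+\sigma),\\
\big\|\mu_1^{\rm MF}(\varphi)-\pi_1(\varphi)-\tfrac38\delta^4\big\|_2&=O(\delta^5+\sigma).
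\end{align*}
Hence the absolute error divided by $\sigma$ tends to infinity in probability for the extended Kalman filter if $\sigma N\to\infty$, and for the MFEnKF if $\sigma^{3/2}N\to\infty$.
\end{theorem}

\begin{proof}
Here $\Psi(u)=f\circ u$, where $f$ is smooth with bounded derivatives and $f(t)=t+t^2/2+O(|t|^3)$. On each cell, $u_1$ takes a value $X=f(\delta\gamma)$ and the cell average of $y_1$ is $\bar y=X+\delta\eta$, with $\gamma,\eta$ independent and standard normal. The cells are independent, their averages are sufficient statistics, and all three filters act cell by cell.

Each of $\pi_1(\varphi)$, $\mu_1^{\rm EK}(\varphi)$ and $\mu_1^{\rm MF}(\varphi)$ is therefore an average of $N$ independent copies of $\E[\sin\hat X\mid\bar y]$, where $\hat X$ is a draw from the respective filter on one cell. In each case $\|\hat X\|_2=O(\delta)$, so the average has standard deviation $O(\delta/\sqrt N)=O(\sigma)$. It remains to compare expectations. For the Bayesian filter,
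\[
\E\pi_1(\varphi)=\E\sin X=\delta^2/2+O(\delta^3).
\]

For the extended Kalman filter, $\hat X\sim N(\bar y/2,\delta^2/2)$ given $\bar y$. Thus $\E\sin\hat X=\delta^2/4+O(\delta^3)$, which proves the first claim.

For the MFEnKF, let $X',\eta'$ be independent copies of $X,\eta$, and put $s=\Var X$. Then
\[
\hat X=(1-K)X'+K(X+\delta\eta+\delta\eta'),\qquad K=\frac{s}{s+\delta^2}=\frac12+O(\delta).
\]
The variables $\hat X$ and $X$ have the same mean $m=O(\delta^2)$. Since $K\delta^2=(1-K)s$, they also have the same variance:
\[
\Var\hat X=\big((1-K)^2+K^2\big)s+2K^2\delta^2=s .
\]
From $X-m=\delta\gamma+\delta^2(\gamma^2-1)/2+O(\delta^3)$, which holds in every $L^p$ with $p<\infty$, we get $\E(X-m)^3=3\delta^4+O(\delta^5)$. Third central moments add over independent summands, so
\[
\E(\hat X-m)^3=\big((1-K)^3+K^3\big)\E(X-m)^3=\tfrac34\delta^4+O(\delta^5).
\]
Expand the sine about $m$. The fourth-order terms carry the factor $\sin m=O(\delta^2)$, and the remainder is $O(\delta^5)$. Hence
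\[
\E\sin\hat X-\E\sin X=-\tfrac16\big(\tfrac34-3\big)\delta^4+O(\delta^5)=\tfrac38\delta^4+O(\delta^5).
\]
The last assertion follows from $\delta^2/\sigma=\sigma N$ and $\delta^4/\sigma=\sigma^3N^2$.
\end{proof}

\section{Concrete examples}\label{sec:example}

\subsection{Semilinear equations}
On $\cH=L^2(\mathbb T^d;\mathbb R^m)$ consider
\begin{equation}\label{eq:pde}
\partial_tu=Au+\mathcal Wf(u).
\end{equation}
Here $A$ generates a strongly continuous semigroup that commutes with the Fourier projections $\cP_\ell$, the operator $\mathcal W$ is bounded and linear, and $f\in C^1(\mathbb R^m;\mathbb R^m)$ has bounded derivative and acts pointwise. Let $\Psi$ be the time-one map, and $\Psi^\ell$ that of the Galerkin approximation. No smoothing is assumed, so transport and Schr\"odinger equations with such nonlinearities are included.

By dominated convergence, $B(u)=\mathcal Wf(u)$ is regular. Gronwall's inequality gives a common Lipschitz constant for $\Psi$ and $\Psi^\ell$, and convergence of the Galerkin trajectories for convergent initial data. The derivative is the series
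\[
D\Psi(u(0))=\sum_{k\ge0}\int_{0<t_1<\dots<t_k<1}e^{(1-t_k)A}DB(u(t_k))\cdots DB(u(t_1))e^{t_1A}\,dt,
\]
whose $k$th term has norm at most $C^{k+1}/k!$. Each term is $*$-strongly continuous in the trajectory, and is the $*$-strong limit of its Galerkin version. This proves Assumption \ref{ass:basic}(i) and (ii).

For part (iii), $Q_\sigma$ may be a fixed trace-class covariance. It may also be the projection onto the first $N_\sigma$ Fourier modes, with $N_\sigma\to\infty$ and $N_\sigma=o(\sigma^{-2})$, in which case $Q=I$.

\subsection{Gaussian priors of any regularity}
Let $u_0\sim N(0,C_0)$ with an arbitrary trace-class $C_0$, and suppose that $u_0+\sigma\eta_0$ is observed at time zero. The conditional law of $u_0$ is $N(m_\sigma,\sigma^2Q_{0,\sigma})$ with
\[
Q_{0,\sigma}=C_0(C_0+\sigma^2I)^{-1}.
\]
These operators converge strongly, and $\sigma^2\Tr Q_{0,\sigma}\to0$ by dominated convergence. The means $m_\sigma$ are centred Gaussian with covariance at most $C_0$, so their laws are tight. Hence Assumption \ref{ass:fixed} holds. Theorem \ref{thm:main}(a) applies with any later observation operator $H$, with or without model noise.

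For orientation, eigenvalues $k^{-1-2s/d}$ correspond to a field of regularity $s$ and give $\Tr Q_{0,\sigma}\asymp\sigma^{-2d/(2s+d)}$. This exceeds the two dimension thresholds of Theorem \ref{thm:bias} when $s<d/2$ and $s<d/6$, respectively. That theorem is proved only for the cellwise initial law.

\subsection{Dissipative equations}
Suppose that, for some $k$,
\begin{equation}\label{eq:squeeze}
\kappa_0:=\sup_u\|(I-\cP_k)D\Psi(u)\|<1,\qquad \cH_k\perp\ker H,\qquad \cH_k\perp\ker Q .
\end{equation}
The last two conditions say that $\cH_k$ lies in the closures of the ranges of $H^*$ and $Q^{1/2}$. So for each $\tau>0$ there are finite-rank operators $G,G'$ with
\[
\|GH-\cP_k\|\le\tau,\qquad\|G'Q^{1/2}-\cP_k\|\le\tau .
\]
Assumption \ref{ass:long}(i) and (ii) follow for small $\tau$, with $\kappa=\kappa_0+\Lambda\tau$ and $c_Q=\Lambda\|G'\|$.

Now take $A=\nu\Delta-I$ in \eqref{eq:pde}, and let $f$ also be bounded. Assume either that $\nu>0$ (reaction--diffusion systems), or that $\nu=0$ and $\mathcal W$ is compact (neural field equations). In both cases
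\[
\epsilon_k=\int_0^1\|(I-\cP_k)e^{tA}\mathcal W\|\,dt\to0,\qquad\|(I-\cP_k)D\Psi(u)\|\le e^{-1}+C\epsilon_k .
\]
Moreover, $\Psi(u)-e^Au$ is bounded, and its component outside $\cH_k$ is $O(\epsilon_k)$. Its range therefore has a compact closure $\mathcal R$. The set $\cA=\sum_{j\ge0}e^{jA}\mathcal R$ is compact and satisfies $e^A\cA+\mathcal R=\cA$. This gives Assumption \ref{ass:long}(iii) with the constant $e^{-1}$. Theorem \ref{thm:main}(b) thus applies as soon as sufficiently many modes are observed and forced in the sense of \eqref{eq:squeeze}. The nonlinearity need not be small.

\section{Conclusion}\label{sec:conclusion}

In the small-noise regime considered here, a hierarchy of resolutions can remove the Gaussian bias as well as reduce the sampling cost. One randomly perturbed fine particle supplies the nonlinear effect of the small scales, and a coarse ensemble of fixed size does the conditioning. Under Assumption \ref{ass:long} the accuracy does not deteriorate with time.

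The results have definite limits. They give no rate for $\ell$, $M$ or $\sigma_0$ in terms of $\varepsilon$, which would require quantitative versions of Assumption \ref{ass:basic}. They concern each fixed observable, and make no claim about the law of the whole field in total variation or in the norm of $\cH$. They also rely on the fine particle being driven by the true noise law. Rates, robustness to a misspecified noise law, and model noise of order one remain open.

\begin{thebibliography}{99}

\bibitem{Bog} V. I. Bogachev. \emph{Gaussian Measures}. American Mathematical Society, 1998.

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{BIS} A. Bouillon, T. Ingelaere and G. Samaey. Single-ensemble multilevel Monte Carlo for discrete ensemble Kalman methods. arXiv:2405.10146, 2024.

\bibitem{Bre} C. E. A. Brett, K. F. Lam, K. J. H. Law, D. S. McCormick, M. R. Scott and A. M. Stuart. Accuracy and stability of filters for dissipative PDEs. \emph{Physica D}, 245:34--45, 2013.

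\bibitem{BLE} G. Burgers, P. J. van Leeuwen and G. Evensen. Analysis scheme in the ensemble Kalman filter. \emph{Mon. Weather Rev.}, 126:1719--1724, 1998.

\bibitem{CMSV} E. Calvello, P. Monmarch\'e, A. M. Stuart and U. Vaes. Accuracy of the ensemble Kalman filter in the near-linear setting. arXiv:2409.09800, 2024.

\bibitem{CHSV} J. A. Carrillo, F. Hoffmann, A. M. Stuart and U. Vaes. The mean-field ensemble Kalman filter: near-Gaussian setting. \emph{SIAM J. Numer. Anal.}, 62, 2024.

\bibitem{Cha} S. Chatterjee. Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields}, 143:1--40, 2009.

\bibitem{CGS} L. H. Y. Chen, L. Goldstein and Q.-M. Shao. \emph{Normal Approximation by Stein's Method}. Springer, 2011.

\bibitem{C16} A. Chernov, H. Hoel, K. J. H. Law, F. Nobile and R. Tempone. Multilevel ensemble Kalman filtering for spatially extended models. arXiv:1608.08558, 2016.

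\bibitem{C21} A. Chernov, H. Hoel, K. J. H. Law, F. Nobile and R. Tempone. Multilevel ensemble Kalman filtering for spatio-temporal processes. \emph{Numer. Math.}, 147:71--125, 2021.

\bibitem{CTH} P. Courtier, J.-N. Th\'epaut and A. Hollingsworth. A strategy for operational implementation of 4D-Var, using an incremental approach. \emph{Q. J. R. Meteorol. Soc.}, 120:1367--1387, 1994.

\bibitem{Dat} R. Datko. Uniform asymptotic stability of evolutionary processes in a Banach space. \emph{SIAM J. Math. Anal.}, 3:428--445, 1972.

\bibitem{GX} J. Gao and M. Xue. An efficient dual-resolution approach for ensemble data assimilation and tests with simulated Doppler radar data. \emph{Mon. Weather Rev.}, 136:945--963, 2008.

\bibitem{HLT} H. Hoel, K. J. H. Law and R. Tempone. Multilevel ensemble Kalman filtering. \emph{SIAM J. Numer. Anal.}, 54:1813--1839, 2016.

\bibitem{HPS} F. Hoffmann, S. Park and A. M. Stuart. Large-time behavior and accuracy of the mean-field ensemble Kalman filter in the linear detectable setting. arXiv:2606.07729, 2026.

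\bibitem{KN} D. Konen and R. Nickl. Data assimilation with the 2D Navier--Stokes equations: optimal Gaussian asymptotics for the posterior measure. arXiv:2507.18279, 2025.

\bibitem{Nic} R. Nickl. Bernstein--von Mises theorems for time evolution equations. arXiv:2407.14781, 2024.

\bibitem{PJCB} D. Paulin, A. Jasra, D. Crisan and A. Beskos. Optimization based methods for partially observed chaotic systems. arXiv:1702.02484, 2017.

\bibitem{Pic} J. Picard. Efficiency of the extended Kalman filter for nonlinear systems with small noise. \emph{SIAM J. Appl. Math.}, 51:843--885, 1991.

\bibitem{PMSI} A. A. Popov, C. Mou, A. Sandu and T. Iliescu. A multifidelity ensemble Kalman filter with reduced order control variates. \emph{SIAM J. Sci. Comput.}, 43:A1134--A1162, 2021.

\bibitem{Ros} P. Rosa. Semiparametric Bernstein--von Mises theorems from Stein's method. arXiv:2609.37939, 2026.

\bibitem{RZ} D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. In \emph{Proceedings of AISTATS}, 2016.

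\bibitem{SS} D. Sanz-Alonso and A. M. Stuart. Long-time asymptotics of the filtering distribution for partially observed chaotic dynamical systems. arXiv:1411.6510, 2014.

\bibitem{XR} A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. In \emph{Advances in Neural Information Processing Systems 30}, 2017.

\end{thebibliography}

\end{document}
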